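# The Regret of FedExp3 for Every Gossip Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the doubly adversarial federated bandit problem, $N$ networked agents choose among $K$ arms, observe local losses, and are judged on the average loss over the network. Yi and Vojnovic introduced this problem together with the gossip algorithm FedExp3 and proved a regret bound of order $T^{2/3}$. Later work reached order $\sqrt{T\log T}$ by giving up round-by-round updates. We determine how far FedExp3 itself can be improved. For every ergodic gossip matrix $W$ and every sufficiently large $T$, the best regret guarantee over all tunings is
$$\Theta\Big(\sqrt{\big(1+K/N+\Gamma(W)\big)\,T\log K}\Big),$$
with absolute constants, where $\Gamma(W)$ is an explicit norm of the resolvent of $W$. The upper bound is attained without forced exploration. The lower bound shows that no tuning removes the factor $\log K$ or reaches the minimax dependence on the spectral gap. Examples show that $\Gamma(W)$ is equivalent to neither the inverse spectral gap nor the mixing time, and that the fastest-mixing symmetric matrix can lose a factor $\sqrt N$ in regret.

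## 1 Introduction

Federated learning systems let many clients solve a common task while each keeps its own data. When the clients form a network, a simple way to cooperate is gossip: in each round, a client averages its state with those of its neighbors and adds its newest observation. This takes one vector of memory per client and needs no routing or synchronized phases.

Yi and Vojnovic (2023) applied this scheme to bandits whose losses vary adversarially across both time and agents. Their algorithm, FedExp3, gossips the loss estimates of Exp3 (Auer et al., 2002). They proved a regret bound $\tilde O(\rho^{-1/3}(KT)^{2/3})$, where $\rho$ is the spectral gap of the gossip matrix, and a lower bound of order $\rho^{-1/4}\sqrt T$ on certain networks. They left the gap open, and suggested choosing the gossip matrix by maximizing $\rho$.

FedExp3 has three inputs: the learning rates, the exploration ratios and the gossip matrix. We find the best regret attainable through the first two, as a function of the third.

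### 1.1 Related work

**Federated bandits.** The closest later work is by Qiu, Zhang and Cesa-Bianchi (2026). They attribute the $T^{2/3}$ rate of the existing analysis to round-by-round updates, which leave noisy estimates too little time to mix. Their algorithm freezes the action distributions over blocks and runs accelerated gossip inside each block. For symmetric matrices, its regret is
$$O\Big(\sqrt{\big(K/N+\rho^{-1/2}\log(KTN)\big)T\log K}\Big),\tag{1}$$
which they show is minimax optimal up to logarithms over networks with gap $\rho$. This does not determine the regret of FedExp3. We show that round-by-round updates give order $\sqrt T$, without the $\log T$ in (1), and that their real cost lies in the dependence on the network.

**Cooperative and single-agent adversarial bandits.** The term $\sqrt{KT/N}$ appears for a learner with $N$ observations per round (Seldin et al., 2014). For one agent, other potentials remove the $\log K$ of Exp3 (Audibert and Bubeck, 2009). We use the stability of exponential weights under nonnegative estimates, as do Cesa-Bianchi et al. (2016). Our analysis also clips importance weights, in the spirit of implicit exploration (Kocák et al., 2014), although the algorithm does not. Losses that are random across blocks are standard in lower bounds for delayed feedback (Weinberger and Ordentlich, 2002).

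**Distributed optimization.** With full information, FedExp3 is an instance of distributed dual averaging (Duchi et al., 2012; Hosseini et al., 2013). Duchi et al. show that the offline method can need order $1/\rho$ iterations. Wan et al. (2024) obtain the near-optimal online dependence $\rho^{-1/4}$ using blocks and acceleration. Nonreversible chains are known to mix faster on some graphs (Chen et al., 1999; Diaconis et al., 2000), and one of our examples adapts that idea.

### 1.2 Organization of the paper and our contributions

Section 2 defines the setting and the parameter $\Gamma(W)$. Sections 3 and 4 give the lower and upper bounds, and Section 5 evaluates them on examples. The theorems are proved in the Appendix. Our contributions are as follows.

(i) We prove a lower bound on the regret of FedExp3 for every ergodic gossip matrix and every tuning. With full information, we prove a related bound for every regularizer.

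(ii) We prove an upper bound that matches the bandit lower bound up to an absolute constant. We also give a bound in terms of the mixing time that holds at every horizon.

(iii) We exhibit a network on which a nonsymmetric matrix makes FedExp3 minimax optimal, while every symmetric matrix loses a factor of order $\sqrt N$.

## 2 Problem setting

There are $N$ agents, forming the vertex set $\mathcal V$ of a graph, and $K\ge2$ arms. An oblivious adversary fixes an instance $L=(\ell^v_t(i))\in[0,1]^{T\times N\times K}$. In round $t$, agent $v$ plays $a^v_t$ and observes $\ell^v_t(a^v_t)$. With $\bar\ell_t=\frac1N\sum_v\ell^v_t$, its regret is
$$R^v_T=\mathbb E\sum_{t=1}^T\bar\ell_t(a^v_t)-\min_i\sum_{t=1}^T\bar\ell_t(i).$$

A *gossip matrix* $W$ is doubly stochastic and supported on the edges and the diagonal. It need not be symmetric. Write $P=W^\top$ and $\mathrm{sm}(a)(i)=e^{-a(i)}/\sum_je^{-a(j)}$. FedExp3 starts from $z^v_1=0$ and iterates
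$$x^v_t=\mathrm{sm}(\eta_tz^v_t),\qquad p^v_t=(1-\gamma_t)x^v_t+\gamma_t\mathbf 1/K,\qquad a^v_t\sim p^v_t,$$
$$g^v_t(i)=\frac{\ell^v_t(i)\,\mathbb I\{a^v_t=i\}}{p^v_t(i)},\qquad z^v_{t+1}=\sum_uP(v,u)z^u_t+g^v_t.$$
The agents sample independently given the past.

A *tuning* is a pair of deterministic non-increasing sequences $\eta_t>0$ and $\gamma_t\in[0,1]$, which may depend on $T,N,K$ and $W$. These are the inputs of Yi and Vojnovic, except that we shift the index of $\eta_t$ by one and allow $\gamma_t=0$. The regret is continuous in $(\gamma,L)$, so allowing zero does not change the infimum over tunings.

Let $J$ be the matrix with all entries $1/N$, and let $D_s=P^s-J$. We assume that $W$ is *ergodic*, meaning $D_s\to0$. For a matrix, $\|\cdot\|$ denotes the largest absolute row sum. The mixing time and the spectral gap are
$$\tau=\min\{s\ge1:\|D_s\|\le1/2\},\qquad\rho=1-\sigma_2(W),$$
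where $\sigma_2$ is the second largest singular value.

**Definition 2.1 (gain).** For real $\omega$, let $G_\omega=\sum_{s\ge0}e^{\mathrm is\omega}D_s=(I-e^{\mathrm i\omega}(P-J))^{-1}-J$. The *gain* of agent $v$ is
$$\Gamma_v=\max_\nu\sum_{u\in\mathcal V}\Big(\int|G_\omega(v,u)|^2\,d\nu(\omega)\Big)^{1/2},$$
where $\nu$ ranges over probability measures on $[-\pi,\pi]$. We put $\Gamma=\Gamma(W)=\max_v\Gamma_v$ and $\Lambda=1+K/N+\Gamma$.

Within a factor 3, $\Gamma_v$ is the largest long-run *time-averaged* disagreement between agent $v$ and the network mean that bounded inputs can cause (Lemma A.1). The usual analysis of gossip bounds the disagreement in a single round instead.

Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Lower bounds

We begin with full information, where the argument is short and applies to every regularizer.

**Theorem 3.1 (Full-information feedback).** *Suppose that $g^v_t=\ell^v_t$, and that $p^v_t$ minimizes $\langle p,z^v_t\rangle+\psi^v_t(p)$ over the simplex, for arbitrary deterministic, continuous, strictly convex functions $\psi^v_t$. If $T\ge C(1+\|G_0\|)\log K$, then*
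$$\max_v\sup_LR^v_T\ge c\sqrt{(1+\|G_0\|)\,T\log K}.$$

In the proof, the adversary first uses losses that cancel across the network to bias the state of one agent. It then moves the average loss in the opposite direction, and the bias keeps the agent from following.

**Theorem 3.2 (Bandit feedback).** *There is a polynomial $T_0$ such that, for every ergodic $W$, every $T\ge T_0(N,K,\tau)$ and every tuning, FedExp3 satisfies*
$$\max_v\sup_LR^v_T\ge c\sqrt{\Big(1+\frac KN+\Gamma(W)\Big)T\log K}.$$

The proof, in Appendix A.3, has three steps. First, any tuning with regret of order $\sqrt T$ must keep its learning rate near $T^{-1/2}$ over a quarter of the horizon. Second, the agents respond almost linearly to losses at such rates, and the adversary can drive the network at the frequencies that attain $\Gamma$. Third, the noise of importance weighting pulls the action distribution towards uniform, and this pull outweighs a gap of order $\eta K/N$ between the arms.

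## 4 FedExp3 without forced exploration

**Theorem 4.1.** *Run FedExp3 with $\gamma_t=0$ and a constant learning rate $\eta$.*

*(a) If $\eta=\sqrt{\log K/((K/N+9\tau)T)}$, then for every $T$, instance and agent,*
$$R^v_T\le2\sqrt{(K/N+9\tau)\,T\log K}+2K\tau\log K.$$

*(b) If $\eta=\sqrt{\log K/(\Lambda T)}$ and $T\ge T_0(N,K,\tau)$, then for every instance and agent,*
$$R^v_T\le2\sqrt{\Big(1+\frac KN+\Gamma(W)\Big)T\log K}.$$

**Proof sketch.** Like Yi and Vojnovic, we compare each agent with exponential weights run on the network mean. They use forced exploration to bound every estimate. This is unnecessary, because large estimates fall on arms of small probability, where disagreement costs little. Weighting the disagreement by the action probabilities gives (a). For (b), we expand to first order in $\eta$. The noise has mean zero at that order, and what remains is controlled by $\Gamma$. The details are in Appendix A.4.

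**Gap between upper and lower bounds.** Theorems 3.2 and 4.1(b) agree up to an absolute constant. The next result relates them to familiar parameters.

**Proposition 4.2.** *Let $N\ge2$.*

*(a) We have $\sup_\omega\|G_\omega\|\le\Gamma\le4\tau$. Every eigenvalue $\lambda\ne1$ of $W$ gives $\Gamma\ge1/(1-|\lambda|)$.*

*(b) If $W$ is symmetric, then $1/\rho\le\Gamma\le4\lceil\log(2\sqrt N)/\rho\rceil$.*

*(c) If $W$ is symmetric with diagonal entries at least $1/2$, then $c\tau\le\|G_0\|\le\Gamma\le4\tau$.*

For symmetric matrices, the network term in the regret of FedExp3 is therefore $\rho^{-1/2}\sqrt{T\log K}$, up to a factor $\sqrt{\log N}$. Tuning closes the gap in $T$ left by Yi and Vojnovic, but cannot reach the dependence $\rho^{-1/4}$. Our upper bound is smaller than (1) on every fixed network as $T\to\infty$. On poorly connected networks at polynomial horizons, the algorithm of Qiu et al. can be provably better than every tuning of FedExp3 (Section 5.1).

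**Choice of the gossip matrix.** Over long horizons, minimizing $\Gamma(W)$ minimizes the regret up to a constant. By Proposition 4.2(b), maximizing $\rho$ as in Boyd et al. (2004) is nearly optimal among symmetric matrices. It can be far from optimal among all matrices (Section 5.2).

## 5 Examples

### 5.1 Standard networks

The max-degree matrix used by Yi and Vojnovic is $I-M/(2+2d_{\max})$, where $M$ is the graph Laplacian. Proposition 4.2(c) applies to it. Standard mixing times then give the following orders for the best regret of FedExp3.

| Network | $\Gamma$ | Regret divided by $\sqrt{T\log K}$ |
|---|---|---|
| Complete graph | $1$ | $\sqrt{1+K/N}$ |
| Bounded-degree expander | $\log N$ | $\sqrt{\log N+K/N}$ |
| Square grid | $N$ | $\sqrt{N+K/N}$ |
| Path | $N^2$ | $\sqrt{N^2+K/N}$ |

On the path, no other matrix helps. A doubly stochastic matrix on a tree is symmetric, because the net flow across each edge vanishes. The test function $\cos(\pi(j-\frac12)/N)$ then gives $\rho\le\pi^2/N^2$, so $\Gamma\ge N^2/\pi^2$. For the max-degree matrix, $K\le N^2$ and $T$ a sufficiently large polynomial in $N$, every tuning thus has regret $\tilde\Omega(\sqrt N)$ times (1).

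### 5.2 A network where the spectral gap misleads

Take a cycle of $n=N/2\ge3$ agents and attach a leaf to each. Under $P$, a cycle vertex moves clockwise with probability $1-1/n$ and to its leaf otherwise. A leaf moves to its cycle vertex with probability $1/n$ and stays otherwise. This matrix is doubly stochastic.

From a cycle vertex, the chain can travel to any given leaf, enter it and stay. From a leaf, it can first exit at any of the first $n$ steps and then do the same. So every leaf $u$ satisfies
$$P^{2n}(v,u)\ge\frac{(1-1/n)^{2n}}n\ge\frac1{16n}\quad\text{for all }v.$$
Doeblin's condition gives $\tau=O(N)$. For $K\le N^2$ and $T\ge K^2N\log K$, Theorem 4.1(a) gives regret $O(\sqrt{NT\log K})$. This is optimal among all federated algorithms, by the delay argument of Yi and Vojnovic (2023, Appendix A.1), because a quarter of the agents lie at distance $\Omega(N)$ from any given agent.

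Now let $\varphi$ equal $\cos(2\pi j/n)$ at the $j$-th cycle vertex and at its leaf. As a test function, it shows that every symmetric matrix has $\rho=O(N^{-2})$, and hence regret $\Omega(N\sqrt{T\log K})$ for large $T$. For our matrix,
$$\|\varphi\|_2^2-\|P\varphi\|_2^2=\sum_v\mathrm{Var}_{P(v,\cdot)}(\varphi)\le4\pi^2/n^2,\qquad\|\varphi\|_2^2=n,$$
so $\rho=O(N^{-3})$. It achieves optimal regret with a smaller spectral gap than the max-degree matrix.

### 5.3 The gain differs from other mixing parameters

Let $S$ be the cyclic shift on $\mathbb Z_N$. For $P=(I+S)/2$, we have $G_0=\frac2N\sum_{s<N}\sum_{r<s}(S^r-J)$, so $\|G_0\|\le2N$. However, $\Gamma\ge1/(1-\cos(\pi/N))\ge N^2/5$. Nonzero frequencies are therefore needed in Definition 2.1. The two time scales of this chain are well known; see Chatterjee (2023).

Conversely, $\Gamma$ can be of smaller order than $\tau$. There is a Cayley graph of $\mathbb Z_N$ with degree $O(\log N)$ whose random walk $Q$ has all nontrivial eigenvalues at most $1/2$ (Alon and Roichman, 1994). Put $P=S\big((1-1/N)I+Q/N\big)$. Its nontrivial eigenvalues are $\lambda_k=r_ke^{2\pi\mathrm ik/N}$, with $1-2/N\le r_k\le1-1/(2N)$. Since $P$ is circulant, Cauchy–Schwarz gives
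$$\Gamma^2\le\sup_\omega\sum_{k\ne0}|1-e^{\mathrm i\omega}\lambda_k|^{-2}\le C\sum_{j\ge0}\frac{N^2}{1+j^2}=O(N^2).$$
In $t$ steps, with probability at least $3/4$, the chain makes at most $4t/N$ moves of $Q$. These reach at most $(C\log N)^{4t/N}$ states, so $\tau=\Omega(N\log N/\log\log N)$.

## 6 Conclusion and future research

We determined the best regret of FedExp3, up to an absolute constant, for every ergodic gossip matrix and all sufficiently long horizons. The polynomial $T_0$ in our proof has large degree, and the exact rate at shorter horizons remains open. It would also be useful to know whether $\Gamma(W)$ can be minimized efficiently on a given graph, and whether data-dependent learning rates can beat Theorem 3.2.

## A Appendix

**Notation.** Let $\mathbb E_t$ denote expectation given the rounds before $t$. Put
$$f_t=\frac1N\sum_ug^u_t,\qquad\bar z_t=\frac1N\sum_uz^u_t=\sum_{s<t}f_s,\qquad y_t=\mathrm{sm}(\eta_t\bar z_t).$$
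For a distribution $q$ on the arms, $\mathrm{Cov}_q$ is covariance under $q$. We write $\mathcal H(p,q)=\sum_i(\sqrt{p(i)}-\sqrt{q(i)})^2$, and we apply $\chi(x)=\min\{x,x^2\}$ coordinatewise. Note that $\sqrt{\mathcal H}$ is a metric, that $\mathcal H(p,q)\le\|p-q\|_1$, and that
$$\sum_i(q(i)-2p(i))_+\le2\mathcal H(p,q).\tag{2}$$

In this appendix, $O(\cdot)$ hides factors polynomial in $N,K,\tau$. Every $o(1)$ term is $O(T^{-c})$, so "large $T$" means larger than a polynomial in these parameters.

Since $D_{r+s}=D_rD_s$ and $\|D_s\|\le2$, we have $\|D_s\|\le2^{1-\lfloor s/\tau\rfloor}$. Therefore
$$\sum_{s\ge0}\|D_s\|\le4\tau,\qquad\sum_{s\ge0}(s+1)\|D_s\|\le8\tau^2.\tag{3}$$

**Block instances.** Fix an agent $v$. A *pattern* is a sequence $h=(h_1,\dots,h_m)$ with $h_t\in[-1,1]^{\mathcal V}$. Write $\bar h_t$ for the mean of $h_t$, and put
$$\delta_t(h)=\sum_{s<t}(D_{t-1-s}h_s)(v),\qquad\lambda_t=\delta_t(h)+\sum_{s<t}\bar h_s.$$
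Adding a constant to any $h_s$ does not change $\delta_t(h)$.

Given $B\ge\log K$ consecutive blocks of $m$ rounds, draw an independent uniform $\varepsilon\in\{-1,1\}^K$ for each block. In the $t$-th round of that block, give agent $u$ the loss vector $(\mathbf 1+h_t(u)\varepsilon)/2$. All other losses are zero. Passed through the gossip recursion, the earlier losses of the current block contribute
$$\big((t-1)\mathbf 1+\lambda_t\varepsilon\big)/2\tag{4}$$
at agent $v$.

We use the standard fact that the expected maximum of $K$ independent simple random walks at time $B\ge\log K$ is at least $c\sqrt{B\log K}$. When $\sum_t\bar h_t\ge0$, the best arm therefore has expected total loss at most
$$\frac{Bm}2-c\Big(\sum_t\bar h_t\Big)\sqrt{B\log K}.\tag{5}$$

### A.1 Proof of Theorem 3.1

We construct a pattern whose length $m$ is of order $1+\|G_0\|$. It will satisfy $\bar h_t\ge0$ and $\sum_t\bar h_t\ge cm$, with $\lambda_t\le0$ whenever $\bar h_t>0$. If $\|G_0\|<16$, take $m=1$ and $h_1=\mathbf 1$.

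Otherwise let $m=\lfloor\|G_0\|/2\rfloor$ and $A=\frac1m\sum_{s=0}^{m-1}D_s$. Averaging the identities $G_0=G_0D_s+\sum_{r<s}D_r$ gives $\|G_0\|\le\|G_0\|\|A\|+m$, so $\|A\|\ge1/2$. Choose $v$ and $h'\in[-1,1]^{\mathcal V}$ with $(Ah')(v)\le-1/2$. With $k=\lfloor m/8\rfloor$, put
$$h_t=\tfrac14\big(h'-\bar h'+\mathbb I\{t>m-k\}\big).$$
For $t>m-k$, we have $4\lambda_t\le-m/2+2k+k\le0$, as required.

Use this pattern in $\lfloor T/m\rfloor$ blocks. By (4), the state of $v$ in the $t$-th round of a block is $\xi+\lambda_t\varepsilon/2$, with $\xi$ independent of $\varepsilon$. A regularized minimizer $p(z)$ satisfies $\langle p(z)-p(z'),z-z'\rangle\le0$. Pairing $\varepsilon$ with $-\varepsilon$ then shows that $\mathbb E\langle p,\varepsilon\rangle\ge0$ whenever $\lambda_t\le0$. So $v$ has expected loss at least $1/2$ in each round of each block. Comparison with (5) proves the theorem. ∎

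### A.2 Auxiliary lemmas

The proof of the first lemma uses Gaussian rounding, as in proofs of Grothendieck's inequality (Rietz, 1974; Alon and Naor, 2006).

**Lemma A.1.** *Every pattern of length $n$ satisfies $\sum_t|\delta_t(h)|\le\Gamma_vn$. Some pattern of length $n$ satisfies $\sum_t|\delta_t(h)|\ge\Gamma_vn/3-8\tau^2$.*

*Proof.* Let $a\in\mathbb R^n$ be a unit vector, extended by zero, and put $b_s(u)=\sum_{r\ge0}D_r(v,u)a_{s+1+r}$. By Parseval's identity, $\sum_{s\in\mathbb Z}b_s(u)^2=\int|G_\omega(v,u)|^2d\nu$ for the probability measure $d\nu=|\hat a(\omega)|^2d\omega/2\pi$. Cauchy–Schwarz gives
$$\sum_ta_t\delta_t(h)=\sum_u\sum_{s=1}^nh_s(u)b_s(u)\le\Gamma_v\sqrt n.$$
Thus $\sum_t\delta_t(h)^2\le\Gamma_v^2n$, which implies the first claim.

For the second claim, take a maximizing $\nu$. We may assume it is symmetric, since $|G_{-\omega}(v,u)|=|G_\omega(v,u)|$. Let $(\xi_t)_{t\in\mathbb Z}$ be a centered stationary real Gaussian sequence with spectral measure $\nu$. Define $b_s(u)$ as above with $\xi$ in place of $a$, and put
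$$h_s(u)=\operatorname{sign}b_s(u),\qquad\delta^*_t=\sum_{r\ge0}(D_rh_{t-1-r})(v).$$
By stationarity, $\mathbb E[\xi_t\delta^*_t]=\sum_u\mathbb E|b_0(u)|=\sqrt{2/\pi}\,\Gamma_v$.

For the pattern $(h_1,\dots,h_n)$, (3) gives $\sum_{t=1}^n|\delta^*_t-\delta_t(h)|\le8\tau^2$. Letting $n\to\infty$ in the bound on $\sum_t\delta_t(h)^2$ then shows that $\mathbb E(\delta_t^*)^2\le\Gamma_v^2$. Since $|\xi_t|\le1+\xi_t^2/4$ and $\mathbb E\xi_t^4=3$,
$$\sqrt{2/\pi}\,\Gamma_v\le\mathbb E|\delta^*_t|+\tfrac{\sqrt3}4\Gamma_v.$$
So $\mathbb E|\delta_t^*|\ge\Gamma_v/3$, and some realization of $h$ has the required property. ∎

**Lemma A.2.** *Let $q=\mathrm{sm}(a)$ and $q'=\mathrm{sm}(a+b)$.*

*(a) We have $\|q'-q\|_1\le\|b\|_\infty$.*

*(b) If $\eta'\le\eta$, no coordinate of $\mathrm{sm}(\eta'z)-\mathrm{sm}(\eta z)$ exceeds $e^{-1}\log(\eta/\eta')$. Hence this difference has $\ell_1$ norm at most $K\log(\eta/\eta')$.*

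*(c) Suppose $b\ge0$, and put $w=1-e^{-b}$ and $\alpha=\langle q,w\rangle$. Then*
$$q'(i)-q(i)=\alpha q'(i)-q(i)w(i),\tag{6}$$
*and for every $\ell\in[0,1]^K$,*
$$\tfrac12\|q'-q\|_1\le\alpha\le\langle q,b\rangle,\qquad\mathcal H(q,q')\le4\langle q,\chi(b)\rangle,$$
$$|\langle q'-q,\ell\rangle+\mathrm{Cov}_q(b,\ell)|\le2\langle q,\chi(b)\rangle.$$

*Proof.* The derivative of $\mathrm{sm}$ in direction $b$ has $\ell_1$ norm $\sum_iq(i)|b(i)-\langle q,b\rangle|\le\|b\|_\infty$, which gives (a). For $q=\mathrm{sm}(\eta z)$, the derivative of $q(i)$ with respect to $-\log\eta$ is $q(i)\big(-\log q(i)+\sum_jq(j)\log q(j)\big)\le1/e$, which gives (b).

For (c), we have $(1-\alpha)q'(i)=q(i)(1-w(i))$. This is (6), and it implies the $\ell_1$ bound. Next, $w^2\le\chi(b)$ and $0\le b-w\le\chi(b)$, so $\alpha^2\le\langle q,\chi(b)\rangle$. The vector $r=(1-\alpha)q'$ satisfies $\mathcal H(q,r)\le\langle q,w^2\rangle$ and $\mathcal H(r,q')\le\alpha^2$, which gives the bound on $\mathcal H$. Finally, (6) gives
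$$\langle q'-q,\ell\rangle+\mathrm{Cov}_q(b,\ell)=\mathrm{Cov}_q(b-w,\ell)+\alpha\langle q'-q,\ell\rangle.$$
Each term on the right is at most $\langle q,\chi(b)\rangle$ in absolute value. ∎

We have $\mathbb E_tg^u_t=\ell^u_t$ and $\mathbb E_t\|g^u_t\|_\infty\le K$. So (3) and Lemma A.2(a) give, for every tuning,
$$\mathbb E\|z^v_t-\bar z_t\|_\infty\le4K\tau,\qquad\mathbb E\|p^v_t-y_t\|_1\le4K\tau\eta_t+2\gamma_t.\tag{7}$$

**Lemma A.3.** *Suppose all losses before round $t_1$ vanish, and let $d_t=\frac1N\sum_{u,i}(y_t(i)-2p^u_t(i))_+$. For every tuning,*
$$\sum_{t=t_1}^{t_2}\mathbb E\langle y_t,\bar\ell_t\rangle\le\mathbb E\min_i\bar z_{t_2+1}(i)+\frac{\log K}{\eta_{t_2}}+\sum_{t=t_1}^{t_2}\Big[\eta_t\Big(\frac12+\frac KN\Big)+\mathbb Ed_t\Big].$$

*Proof.* Let $\Phi_\eta(z)=-\eta^{-1}\log\big(K^{-1}\sum_ie^{-\eta z(i)}\big)$. This function is non-increasing in $\eta$, vanishes at $z=0$, and is at most $\min_iz(i)+\eta^{-1}\log K$. Define
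$$\tilde f_t(i)=\frac1N\sum_u\frac{\ell^u_t(i)\,\mathbb I\{a^u_t=i\}}{\max\{p^u_t(i),\,y_t(i)/2\}}\le f_t(i).$$
Monotonicity in $z$ and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
$$\Phi_{\eta_t}(\bar z_{t+1})-\Phi_{\eta_t}(\bar z_t)\ge\langle y_t,\tilde f_t\rangle-\tfrac{\eta_t}2\langle y_t,\tilde f_t^2\rangle.$$
The first term satisfies
$$\mathbb E_t\langle y_t,\tilde f_t\rangle=\frac1N\sum_{u,i}\ell^u_t(i)\min\{y_t(i),2p^u_t(i)\}\ge\langle y_t,\bar\ell_t\rangle-d_t.$$
By independence across agents, $\mathbb E_t\tilde f_t(i)^2\le1+2/(Ny_t(i))$. Summing over $t$ proves the lemma. ∎

Call an interval of rounds *regular* if $1/T\le\eta_t\le T^{-0.49}$ and $\gamma_t\le T^{-0.49}$ throughout it. Cut such an interval into blocks of $m=2\lceil T^{0.08}\rceil$ rounds, the last possibly shorter. For a round $t$, let $t_0$ be the first round of its block, and put
$$\zeta^v_t=\sum_{s=t_0}^{t-1}\sum_uP^{t-1-s}(v,u)\ell^u_s,\qquad\bar\zeta_t=\sum_{s=t_0}^{t-1}\bar\ell_s.$$

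**Lemma A.4 (linear response).** *For every instance and agent, each of the following quantities has sum $O(T^{0.43})$ over a regular interval:*
$$\mathbb E\,\mathcal H(x^v_t,y_t),\qquad\gamma_t\,\mathbb E\|x^v_t-y_{t_0}\|_1,\qquad\Big|\mathbb E\big[\langle x^v_t-y_{t_0},\bar\ell_t\rangle+\eta_{t_0}\mathrm{Cov}_{y_{t_0}}(\zeta^v_t,\bar\ell_t)\big]\Big|.$$
*The last bound also holds with $(y_t,\bar\zeta_t)$ in place of $(x^v_t,\zeta^v_t)$.*

*Proof.* Fix a block and write $q=y_{t_0}$ and $\eta=\eta_{t_0}$. Let $\kappa$ be the logarithm of the ratio of its first and last learning rates. The values of $\kappa$ sum to at most $\log T$ over all blocks. Decompose $z^v_t=\bar z_{t_0}+b_t+e_t$, where
$$b_t=\sum_{s=t_0}^{t-1}\sum_uP^{t-1-s}(v,u)g^u_s,\qquad e_t=\sum_{s<t_0}\sum_uD_{t-1-s}(v,u)g^u_s.$$
Put $\tilde x_t=\mathrm{sm}(\eta\bar z_{t_0}+\eta b_t)$. By Lemma A.2(a,b),
$$\|x^v_t-\tilde x_t\|_1\le\eta\|e_t\|_\infty+K\kappa.$$
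By (3), $\mathbb E\|e_t\|_\infty$ sums to at most $8K\tau^2$ within a block. Over the whole interval, therefore,
$$\sum_t\mathbb E\|x^v_t-\tilde x_t\|_1=O(T^{0.51}/m+m\log T)=O(T^{0.43}).\tag{8}$$

Lemma A.2(c) gives $\mathbb E\|\tilde x_t-q\|_1\le2\eta m$. So for every agent, both $\mathbb E\|x^v_t-q\|_1$ and $\mathbb E\|p^v_t-q\|_1$ are $O(mT^{-0.49}+\kappa)$. This proves the second bound of the lemma.

For each round $s$ of the block,
$$\mathbb E_s\langle q,\chi(\eta g^u_s)\rangle\le\eta\sum_iq(i)\min\Big\{1,\frac\eta{p^u_s(i)}\Big\}\le K\eta^2+\eta\|q-p^u_s\|_1.\tag{9}$$
Since $b_t(i)\le m\max_{s,u}g^u_s(i)$, we have $\chi(\eta b_t)\le m^2\sum_{s,u}\chi(\eta g^u_s)$, where $s$ ranges over the block. Summing over the whole interval gives
$$\sum_t\mathbb E\langle q,\chi(\eta b_t)\rangle=O\big(m^4T^{0.02}+m^4T^{-0.49}\log T\big)=O(T^{0.34}).$$

Now apply Lemma A.2(c) to $q$ and $\tilde x_t$, and use (8) and $\mathbb E_{t_0}b_t=\zeta^v_t$. This proves the third bound, and also $\sum_t\mathbb E\,\mathcal H(x^v_t,y_{t_0})=O(T^{0.43})$. The same argument applies to $y_t$, with weights $1/N$ in $b_t$ and with $e_t=0$. The triangle inequality for $\sqrt{\mathcal H}$ then gives the first bound. ∎

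**Lemma A.5.** *Suppose all losses vanish before round $t_1$, and all agents have the same loss vector $\ell\in[1/2,1]^K$ in rounds $t_1,\dots,t_2$. For distinct arms $i,j$, let $S_t$ be $\bar z_t(i)-\bar z_t(j)$ minus its expectation, and put*
$$M=\mathbb E|S_{t_2+1}|,\qquad\theta_t=\min_u\min\{p^u_t(i),p^u_t(j)\}.$$
*Let $U,\theta>0$ with $\theta U\ge1$. Among these rounds, the expected number with $|S_t|>U$ is at most $MT/U$. The expected number with $|S_t|\le U$ and $\theta_t\le\theta$ is $O(M\theta U)$.*

*Proof.* Since $S_t$ is a martingale, $\mathbb E|S_t|\le M$. Markov's inequality gives the first claim.

Let $\phi(x)=\sqrt{U^2+x^2}$. This function is convex, with $\phi''\ge c/U$ on $[-2U,2U]$. For $|x|\le U$, it follows that
$$\phi(x+X)-\phi(x)-\phi'(x)X\ge c\min\{|X|,X^2/U\}.$$
Suppose that $|S_t|\le U$ and, say, $p=p^u_t(i)\le\theta$. Given the past, the increment of $S_t$ is a sum of independent centered contributions from the agents. By Jensen's inequality, keeping only the contribution of $u$ cannot increase $\mathbb E_t\phi(S_{t+1})$. With probability $p$, that contribution equals
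$$\frac{\ell(i)(1/p-1)+\ell(j)}N\ge\frac1{2Np}.$$
Hence $\mathbb E_t\phi(S_{t+1})-\phi(S_t)\ge c/(N^2\theta U)$. This drift is nonnegative in all other rounds, and its expected total is $\mathbb E\phi(S_{t_2+1})-\phi(0)\le M$. ∎

### A.3 Proof of Theorem 3.2

Setting the last few losses to zero, we may assume that $8$ divides $T$. Fix a tuning and put $R=\max_v\sup_LR^v_T$. We may assume that $R\le\sqrt{\Lambda T\log K}$, so $R=O(\sqrt T)$. In the instances below, unspecified losses are zero.

**Lemma A.6.** *For large $T$, we have $\eta_{3T/4}\ge\log K/(12R)$, and the interval $(T/2,3T/4]$ is regular.*

*Proof.* *Exploration.* Give arm 1 loss 0 and all other arms loss 1 in every round. Then $R\ge\frac12\sum_t\gamma_t$, so $\gamma_{T/8}=O(T^{-1/2})$.

*Small learning rates.* Use these losses only after round $3T/4$, and write $\eta=\eta_{3T/4}$. After $r$ such rounds, $z^v(1)=0$, and the average $\hat z$ of the other coordinates of $z^v$ has mean $r$. Suppose $r\le\log K/(2\eta)$. With probability at least $1/2$ we have $\hat z\le2r$, and then Jensen's inequality gives
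$$x^v(1)\le\big(1+(K-1)e^{-\eta\hat z}\big)^{-1}\le2/3.$$
Therefore $R\ge\frac16\min\{T/4,\ \log K/(2\eta)\}$. This proves the first claim.

*Large learning rates.* It remains to show that $\eta_{T/2}\le T^{-0.49}$. Suppose instead that $\eta_t>T^{-0.49}$ for all $t\le T/2$. We derive a contradiction in each of two cases.

**Case 1: $\gamma_{T/4}\ge1/(NT)$.** Give every arm loss 1 during $(T/8,T/4]$, and let $S_t=\bar z_t(1)-\bar z_t(2)$.

Fix $t\le T/4+1$. Modify the instance from round $t$ onward so that arm 1 has loss 0 and the others have loss 1. Condition on the earlier rounds, and let $0\le r<\min\{S_t,T\}/2$. By Markov's inequality, $S_{t+r}\ge0$ with probability at least $1/2$. In that event some agent has $z^u_{t+r}(1)\ge z^u_{t+r}(2)$, so it plays arm 1 with probability at most $1/2$. Hence $NR\ge\frac18\mathbb E\min\{(S_t)_+,T\}$. By symmetry,
$$\mathbb E\min\{|S_t|,T\}=O(\sqrt T).$$

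Return to the unmodified instance. The increments of $S_t$ are at most $KNT$ in absolute value, and their conditional mean absolute value is at most 2. So $(|S_t|-(KN+1)T)_+$ can grow only in rounds with $|S_t|\ge T$. Its final expectation is at most $2\sum_t\Pr(|S_t|\ge T)=O(\sqrt T)$. Together with the previous display, this shows that Lemma A.5 applies with $M=O(\sqrt T)$.

If $|S_t|>T^{0.495}$, then some agent has $|z^u_t(1)-z^u_t(2)|>T^{0.495}$, and so $\theta_t\le e^{-T^{0.005}}+\gamma_t=O(T^{-1/2})$. Lemma A.5 now bounds the expected number of rounds of each kind:

- $O(T^{0.995})$ rounds have $|S_t|\le T^{0.495}$, taking $\theta=1$;
- $O(T^{0.75})$ rounds have $T^{0.495}<|S_t|\le T^{0.75}$;
- $O(T^{0.75})$ rounds have $|S_t|>T^{0.75}$.

There are $T/8$ rounds in all, which is a contradiction.

**Case 2: $\gamma_{T/4}<1/(NT)$.** During $(T/4,T/2]$, give arm 1 loss $1/2$ and the other arms loss 1. Call a round of this interval *calm* if every agent has $p^u_t(1)>1/2$ and plays arm 1. The expected number of other rounds is at most $6NR$. In a calm round, $\bar z_t(1)<\bar z_t(2)$. Moreover, $\bar z(2)$ does not change and $\bar z(1)$ grows by at least $1/2$.

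Call a round *quiet* if $\max_ux^u_t(2)\le T^{-2}$, and let $n=\lceil T^{0.495}\rceil$. If rounds $t,\dots,t+n$ are calm, then $\bar z_t(2)-\bar z_t(1)\ge n/2$. If also $\max_u\|z^u_t-\bar z_t\|_\infty\le n/8$, then $x^u_t(2)\le e^{-\eta_tn/4}$ for all $u$, so round $t$ is quiet. By (7) and Markov's inequality, the expected number of non-quiet rounds is $O(n\sqrt T+T/n)=O(T^{0.995})$.

Quietness is determined before the round is played. So non-quiet rounds contribute $O(T^{0.995})$ to $\bar z(2)$ in expectation. The probability that arm 2 is played in some quiet round is at most $(NT/4)(T^{-2}+1/(NT))\le1/3$.

With positive probability, then, $\bar z(2)\le T/100$ throughout and at most $T/100$ rounds are not calm. But the first property allows at most $T/50+1$ calm rounds. There are $T/4$ rounds in all, which is again a contradiction. ∎

**The network term.** Choose $v$ with $\Gamma_v=\Gamma$, and let $m=2n$ be the block length in Lemma A.4. Take the pattern $h''$ of length $n$ from Lemma A.1, and let $h'=(h'',-h'')$. For $t\le n$, let $s_t\in\{-1,1\}$ be the sign of $\delta_t(h'')$, with ties broken arbitrarily, and put $s_{n+t}=-s_t$. By (3), $\sum_{t\le n}|\delta_{n+t}(h')+\delta_t(h'')|\le8\tau^2$. Hence
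$$\sum_{t\le m}s_t=0,\qquad\sum_{t\le m}s_t\delta_t(h')\ge\frac{\Gamma m}3-24\tau^2,\qquad\Big|\sum_{t\le m}\delta_t(h')\Big|\le8\tau^2.$$
Let $\mu=\sqrt{(1+\Gamma)/(36m)}$, which is at most $1/4$ for large $T$. Define the pattern
$$h_t=\tfrac14(h'_t-\bar h'_t-s_t)+\mu.$$
Then $\bar h_t=\mu-s_t/4$ and $\delta_t(h)=\delta_t(h')/4$. For large $T$,
$$\begin{aligned}\sum_t\bar h_t\lambda_t&=\sum_t\bar h_t\delta_t(h)+\frac{(\mu m)^2}2-\frac12\sum_t\bar h_t^2\\&\le2\tau^2-\frac{\Gamma m}{48}+\frac{(1+\Gamma)m}{72}-\frac m{32}\le0.\end{aligned}$$

Use this pattern in the $B=\lfloor T/(4m)\rfloor$ full blocks of $(T/2,3T/4]$. The signs of a block are independent of $y_{t_0}$, so in each round of these blocks
$$\mathbb E\langle p^v_t,\bar\ell_t\rangle=\tfrac12+(1-\gamma_t)\,\mathbb E\langle x^v_t-y_{t_0},\bar\ell_t\rangle.$$
By (4), the sum of $\mathrm{Cov}_{y_{t_0}}(\zeta^v_t,\bar\ell_t)$ over a block equals $\frac14\mathrm{Var}_{y_{t_0}}(\varepsilon)\sum_t\bar h_t\lambda_t$, which is at most zero. Apply Lemma A.4 to each realization of the signs. It follows that the expected total loss of $v$ is at least $Bm/2-O(T^{0.43})$. Comparing with (5), we obtain for large $T$
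$$R\ge c\sqrt{(1+\Gamma)\,T\log K}.\tag{10}$$

**The bandit term.** If $K/N<10^4$, then (10) already proves the theorem. Assume that $K/N\ge10^4$, and write $\eta_*=\eta_{3T/4}$.

Partition $(T/2,3T/4]$ into the intervals on which $2^j\eta_*\le\eta_t<2^{j+1}\eta_*$, for $j\ge0$. For some $j$, the corresponding interval $\mathcal T$ has length $n\ge2^{-j}T/8$. With $\eta=2^j\eta_*$, we have
$$n\eta\ge T\eta_*/8,\qquad n\eta^2\ge T\eta_*^2/8.\tag{11}$$
If $n\eta^2K/N<10^3$, then (11) and Lemma A.6 give $R\ge c\sqrt{KT/N}\,\log K$, which suffices together with (10). So assume that $n\eta^2K/N\ge10^3$.

During $\mathcal T$, give arm 1 loss $1-\Delta$ and the other arms loss 1, where $\Delta=\eta K/(48N)=o(1)$. Call a round *good* if, for all $u$ and $i$,
$$p^u_t(i)\ge T^{-0.2}\qquad\text{and}\qquad\tfrac12\le p^u_t(i)/y_t(i)\le2.$$

*Most rounds are good.* Let $\bar z$ be the mean state at the end of $\mathcal T$. We have $1/\eta=O(\sqrt T)$, so Lemma A.3 and (7) give $\mathbb E\min_i\bar z(i)\ge n-O(T^{0.51})$. Also $\mathbb E\bar z(i)\le n$ for each $i$. Hence Lemma A.5 applies to every pair of arms with $M=O(T^{0.51})$. Taking $U=T^{0.6}$ and $\theta=T^{-0.2}$ shows that the first condition fails in $O(T^{0.91})$ rounds in expectation.

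If the first condition holds and the second fails, then $\|p^u_t-y_t\|_1\ge T^{-0.2}/2$ for some $u$. By (7), this has probability $O(T^{-0.29})$. So the expected number of rounds that are not good is $O(T^{0.91})$.

*The drift of $y_t(1)$.* Write $y=y_t$ and $y'=\mathrm{sm}(\eta_t\bar z_{t+1})$. Put $w=1-e^{-\eta_tf_t}$, $\alpha=\langle y,w\rangle$ and $r=\eta_tf_t-w\ge0$. By (6), $y'(1)-y(1)\le y(1)(\alpha-w(1))+\alpha^2$. Therefore
$$\mathbb E_ty'(1)-y(1)\le y(1)\big(\eta_t\Delta-\mathbb E_t\langle y,r\rangle\big)+\mathbb E_t\big[y(1)r(1)+\alpha^2\big].\tag{12}$$

In a good round, $\eta_tf_t\le1$ coordinatewise, so $\eta_t^2f_t^2/3\le r\le\eta_t^2f_t^2/2$. We also have
$$\alpha\le\eta_t\langle y,f_t\rangle\le2\eta_t,\qquad\frac1{8Ny(i)}\le\mathbb E_tf_t(i)^2\le1+\frac2{Ny(i)}.$$
Substituting into (12) and using $\eta\le\eta_t<2\eta$ gives
$$\mathbb E_ty'(1)-y(1)\le-\frac{\eta^2K}{48N}\,y(1)+22\eta^2.\tag{13}$$

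In any round,
$$y(1)r(1)+\alpha^2\le2\langle y,\chi(\eta_tf_t)\rangle\le2\sum_u\langle y,\chi(\eta_tg^u_t)\rangle.$$
Bound the conditional expectation as in the first inequality of (9), and use (2) together with $p^u_t\ge x^u_t/2$. The result is $O\big(\eta^2+\eta\sum_u\mathcal H(x^u_t,y_t)\big)$. So (13) holds with this additional error in rounds that are not good. By Lemma A.4, the expected total error is
$$O\big(T^{-0.98}\,T^{0.91}+T^{-0.49}\,T^{0.43}\big)=o(1).$$

*Summation.* By Lemma A.2(b), changes of the learning rate within $\mathcal T$ raise $y_t(1)$ by at most $(\log2)/e$ in total. Since $y_t(1)\in[0,1]$, summing (13) gives
$$\frac{\eta^2K}{48N}\sum_{t\in\mathcal T}\mathbb Ey_t(1)\le22n\eta^2+2.$$
Our assumptions on $K/N$ and $n\eta^2K/N$ imply $\frac1n\sum_{t\in\mathcal T}\mathbb Ey_t(1)\le1/4$. By (7), every agent then plays a suboptimal arm at least $n/2$ times in expectation. Using (11) and Lemma A.6,
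$$R\ge\frac{\Delta n}2=\frac{n\eta K}{96N}\ge\frac{KT\log K}{96^2NR}.$$
Thus $R\ge\frac1{96}\sqrt{(K/N)\,T\log K}$. Together with (10), this proves the theorem. ∎

### A.4 Proof of Theorem 4.1

Here $p^v_t=x^v_t$. By Lemma A.3 and unbiasedness of the estimates,
$$R^v_T\le\frac{\log K}\eta+\eta T\Big(\frac12+\frac KN\Big)+\sum_t\mathbb Ed_t+\sum_t\mathbb E\langle x^v_t-y_t,\bar\ell_t\rangle.\tag{14}$$

**Part (a).** Fix $v$ and $t$. For $s<t$, put $\beta^u_s=\min\{P^{t-1-s}(v,u),1/N\}$. For $r\le t$, put
$$q_r=\mathrm{sm}\Big(\eta\sum_{s<r}\sum_u\beta^u_sg^u_s\Big).$$
Both $x^v_t$ and $y_t$ arise from $q_t$ by adding a nonnegative vector inside $\mathrm{sm}$. Lemma A.2(c) therefore gives
$$\tfrac12\|x^v_t-y_t\|_1\le\eta\sum_{s<t}\sum_u|D_{t-1-s}(v,u)|\,\langle q_t,g^u_s\rangle.\tag{15}$$

Let $q'$ be $q_{s+1}$ with the term $\beta^u_sg^u_s$ deleted. That term is supported on $a^u_s$ and can only lower the probability of this arm, so $\langle q_{s+1},g^u_s\rangle\le\langle q',g^u_s\rangle$. Given the earlier rounds, $q'$ is independent of $a^u_s$. Hence $\mathbb E\langle q_{s+1},g^u_s\rangle\le1$.

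Next, $\langle q_t-q_{s+1},g^u_s\rangle\le\frac12\|q_t-q_{s+1}\|_1\|g^u_s\|_\infty$. By Lemma A.2(c), $\frac12\mathbb E_{s+1}\|q_t-q_{s+1}\|_1\le\eta(t-1-s)$. It follows that
$$\mathbb E\langle q_t,g^u_s\rangle\le1+K\eta(t-1-s).$$
By (3) and (15), every agent satisfies $\frac12\mathbb E\|x^v_t-y_t\|_1\le4\eta\tau+8K\eta^2\tau^2$. This quantity bounds each term of the last two sums in (14). So
$$R^v_T\le\frac{\log K}\eta+\eta T\Big(\frac KN+9\tau\Big)+16K\eta^2\tau^2T,$$
and the stated choice of $\eta$ gives (a).

**Part (b).** For large $T$, the whole horizon is regular. By (2) and Lemma A.4, $\sum_t\mathbb Ed_t=O(T^{0.43})$. Lemma A.4 also gives
$$\sum_t\mathbb E\langle x^v_t-y_t,\bar\ell_t\rangle=-\eta\sum_t\mathbb E\,\mathrm{Cov}_{y_{t_0}}(\zeta^v_t-\bar\zeta_t,\bar\ell_t)+O(T^{0.43}).$$
Consider one block, put $q=y_{t_0}$, and renumber its rounds $1,\dots,n$. For arms $i,j$, define the pattern $h^{ij}_t(u)=\ell^u_t(i)-\ell^u_t(j)$. By Lemma A.1,
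$$-\sum_{t=1}^n\mathrm{Cov}_q(\zeta^v_t-\bar\zeta_t,\bar\ell_t)=-\frac12\sum_{i,j}q(i)q(j)\sum_{t=1}^n\delta_t(h^{ij})\,\bar h^{ij}_t\le\frac{\Gamma_vn}2.$$
Substituting into (14),
$$R^v_T\le\frac{\log K}\eta+\eta T\Big(\frac12+\frac KN+\frac{\Gamma_v}2\Big)+O(T^{0.43}).$$
For large $T$, the last term is at most $\eta T/2$. The right side is then at most $\eta^{-1}\log K+\eta T\Lambda=2\sqrt{\Lambda T\log K}$. ∎

### A.5 Proof of Proposition 4.2

(a) Taking $\nu$ to be a point mass gives $\Gamma\ge\|G_\omega\|$. The bound $|G_\omega(v,u)|\le\sum_s|D_s(v,u)|$ and (3) give $\Gamma\le4\tau$. If $e^{\mathrm i\omega}\lambda=|\lambda|$, then $1/(1-|\lambda|)$ is an eigenvalue of $G_\omega$, so it is at most $\|G_\omega\|$.

(b) A symmetric ergodic $W$ has an eigenvalue $\lambda\ne1$ with $|\lambda|=1-\rho$. It also satisfies $\|D_s\|\le\sqrt N(1-\rho)^s$. Both bounds now follow from (a).

(c) We use the following result (Peres and Sousi, 2015, building on Aldous, 1982). Let $Q$ be an irreducible reversible chain, and suppose every row of $\frac1n\sum_{s=1}^nQ^s$ is within total variation distance $1/4$ of stationarity. Then $(I+Q)/2$ has mixing time at most $Cn$.

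Apply this to the symmetric stochastic matrix $Q=2W-I$. We have $\sum_{s=1}^n(Q^s-J)=\frac12G_0(Q-Q^{n+1})$, whose norm is at most $\|G_0\|$. So $n=\lceil2\|G_0\|\rceil$ satisfies the hypothesis. The eigenvalues of $W$ are nonnegative, which gives $\|G_0\|\ge1$. Hence $\tau\le C\|G_0\|$. ∎
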